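# Deciding the Size of Succinct QBF Models Is NEXP-Complete under Truth-Table Reductions if Linear Space Needs Exponential Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model of a quantified boolean formula can be stored as a collection of circuits. Liberatore showed that deciding whether there is such a model of size at most $k$, with $k$ in binary, is PSPACE-hard, and asked whether it can be done in exponential time. We prove that the problem is NEXP-complete under polynomial-time truth-table reductions, provided that some language in linear space requires circuits of size $2^{n^\beta}$, for a constant $\beta>5/6$ and all large $n$. Under the same worst-case hypothesis and reductions, the size of the smallest model of a valid formula $F$ is NEXP-hard to approximate within $2^{|F|^\eta}$ for some $\eta>0$. We also obtain many-one completeness from either of two other hypotheses. An unconditional hardness proof would separate P from PSPACE.

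# 1 Introduction

A Quantified Boolean Formula (QBF) describes a game, and a model of the formula is a winning strategy for the existential player. A strategy can be used only if it can be stored. Written as a tree it is exponentially large, but written as a collection of circuits it may be much smaller. This raises two questions about a formula:

1. does it have a model?
2. does it have a model whose circuits have total size at most $k$?

The first question is PSPACE-complete. Liberatore [Lib05] proved that the second is $\Sigma_2^p$-complete when $k$ is in unary. For $k$ in binary he proved PSPACE-hardness and left membership in EXP open. The problem is easily seen to be in NEXP, and we know of no published lower bound above PSPACE.

Liberatore also identified an obstacle: if P = PSPACE, every valid formula has a small model and the problem is in P. Fearnley, Peled and Schewe [FPS12] found similar links between small models and complexity collapses in temporal synthesis. Short of separating P from PSPACE, a hardness proof must therefore assume that some formulae have only large models. We show that a quantitative form of this assumption is all that is needed.

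Suppose that, for some $\beta>5/6$ and all large $n$, some valid QBF of length at most $n$ has no model smaller than $2^{n^\beta}$. Then the second question is NEXP-complete under polynomial-time truth-table reductions (Theorem 4), so it is in EXP only if EXP = NEXP. The same circuit lower bound for any language in linear space suffices. So does the nonuniform Exponential Time Hypothesis, taken at all large lengths. We obtain many-one completeness from the corresponding form of the Strong Exponential Time Hypothesis, and also from a total search problem that is sufficiently hard on average (Theorem 5).

The difficulty lies in making the players of a short game check an exponentially long assignment. The existential player sees all earlier moves, so it can invent a different assignment for each clause it is asked about. Games of partial information prevent this by their rules [PR79], but here only the size bound can prevent it. Moreover, the matrix of a QBF is evaluated in polynomial time. If the game involves a hard function, the intended small model must itself supply the values of that function and defend them. Figure 1 shows how the proof meets these two requirements.

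---

**Selection:** From an exponentially large 3CNF formula, build a short game that outputs a string. If the formula is satisfiable, the existential player can confine the output to a sparse set. Otherwise, its opponent can steer the output to half of all strings.

**Tasks:** Let the output name a task, which is to defend the outcomes of many long computations. In the satisfiable case a model needs to handle few tasks. In the unsatisfiable case it must handle half of them.

**Calibration:** Arrange families of tasks in a short list, from trivial to worst-case hard. Somewhere in the list the size of the models jumps. Locate the jump by queries to the problem itself, and use it to tell the two cases apart.

---

Figure 1: The steps of the proof.

The closest hardness results concern circuit minimization from truth tables. Ilango, Loff and Oliveira [ILO20] proved NP-hardness for multi-output functions, and Hirahara [Hir22] for partial functions. We take from them the idea of charging a circuit for the hard objects it contains. Their reductions draw these objects at random, which at our scale would require exponentially many random bits in a formula of polynomial length. Huang, Ilango and Ren [HIR23] obtain hardness of minimization problems from cryptography, and Kilian's arguments [Kil92] suggest such a route here too. Our main theorem makes no cryptographic or average-case assumption. Gajulapalli [Gaj27] recently proved that minimizing a given circuit is $\Sigma_2^p$-complete; in that problem the optimum is never larger than the input.

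The selection game builds on a principle of Miltersen and Vinodchandran [MV05]: a member of a small set is determined by a short fingerprint. The commit-and-evaluate protocols of [GST03, SU09, vMS23] develop this principle, and it is related to commitments from multi-collision resistance [BKP18]. Dispersers were used for the hardness of minimization problems by Umans [Uma99]. What we add is a game of this kind whose outputs can be steered by a circuit, and the calibration argument that connects it to worst-case hardness.

# 2 Preliminaries

## 2.1 QBFs and Succinct Models

Circuits have fan-in two. Their size is the number of their gates, including outputs. Logarithms are in base two.

Let $F=\forall X_1\exists Y_1\ldots\forall X_r\exists Y_r\,.\,E$, where blocks may be empty. As in [Lib05], a *succinct model* of $F$ consists of circuits $C_1,\ldots,C_r$ such that setting $Y_i=C_i(X_1,\ldots,X_i)$ makes $E$ true for all values of the universal variables. We write $\mu(F)$ for the least total size of a succinct model, and set $\mu(F)=\infty$ if $F$ is not valid.

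**Definition 1** *The bounded model problem is to decide, given a QBF $F$ and an integer $k$ in binary, whether $\mu(F)\le k$.*

The problem is in NEXP, since one can guess the circuits and try all values of the universal variables. Every valid $F$ has $\mu(F)\le 2^{O(|F|)}$. Hence polynomially many nonadaptive queries of the form $(F,2^t)$ determine $\mu(F)$ within a factor of two.

## 2.2 Games

We describe formulae as games of perfect information between two players, $\exists$ and $\forall$. A game is given by the order and lengths of its moves, together with a circuit that determines the winner. Every bit string is read as some legal move, and plays that end early are padded. A *strategy* is a circuit that computes the next move of $\exists$ from the previous moves.

**Lemma 1** *A game $G$ can be converted in polynomial time into a QBF $F_G$ with a 3CNF matrix, such that $\mu(F_G)$ and the least size of a winning strategy agree up to a factor polynomial in the length of $G$.*

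*Proof.* Use one block of variables for each move, and a final existential block for the gates of the circuit that determines the winner. The matrix states that the gates have the right values and that $\exists$ wins. Given a winning strategy, polynomially many copies of it compute each existential move from the earlier universal ones, and the gate values follow. Conversely, the circuits of a model compute winning moves. □

We write $\mu(G)$ for $\mu(F_G)$. Our games use fields $\mathrm{GF}(2^t)$, which we identify with $\{0,1\}^t$. These can be constructed deterministically in time polynomial in $t$ [Sho90].

## 2.3 Succinct Formulae

A *succinct formula* is a circuit $D$ that maps a $\kappa$-bit index to a clause of three literals over the variables numbered $0,\ldots,K-1$, where $K=2^\kappa$. We call $D$ satisfiable if the conjunction of these clauses is. Deciding this is NEXP-complete under many-one reductions [PY86].

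By adding unused index bits, we assume that $|D|$ is polynomial in $\kappa$, that $\kappa$ depends only on the length of the original input, and that $\kappa$ exceeds any constant we need. We write $A\lesssim B$ for $A\le\kappa^{O(1)}B$.

# 3 Bounding Matters

A bound in binary adds something to a bound in unary only if models can be large. We use the following hypothesis.

**Definition 2** *Linear space is $\beta$-hard if some language decidable in deterministic space $O(n)$ requires circuits of size at least $2^{n^\beta}$ at all sufficiently large lengths $n$.*

For $\beta<1$, this follows from the hypothesis, familiar from derandomization [KvM02], that linear space requires circuits of size $2^{\Omega(n)}$. It has two other natural sources.

**Theorem 1**

1. *Suppose that for all large $n$ some valid QBF $F$ of length at most $n$ has $\mu(F)\ge2^{n^\beta}$. Then linear space is $\beta'$-hard for all $\beta'<\beta$.*
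2. *Suppose that, for some $\varepsilon>0$ and all large $v$, satisfiability of 3CNF formulae on $v$ variables requires circuits of size $2^{\varepsilon v}$. Then linear space is $\beta$-hard for all $\beta<1$.*

*Proof.* Consider pairs consisting of a QBF and an assignment to an initial segment of its variables, with arbitrary padding. The language of pairs whose remaining QBF is valid is in linear space. Suppose it has a circuit of size $S$ at length $n$. For a suitable constant $c$, every valid QBF of length at most $n/c$ then has a model of size $n^{O(1)}S$: choose each existential variable so as to preserve validity. This proves the first claim.

For the second, the sparsification lemma [IPZ01] turns a 3CNF formula, in time $2^{\varepsilon v/3}v^{O(1)}$, into a disjunction of at most $2^{\varepsilon v/3}$ 3CNF formulae with $O(v)$ clauses each. Satisfiability of these sparse formulae therefore requires size $2^{\Omega(v)}$. They have encodings of length $O(v\log v)$. With padding, we get a language in linear space that requires size $2^{\Omega(n/\log n)}$. □

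The next theorem shows that NEXP-hardness requires a lower bound of this general form, unless NEXP can be simulated in subexponential space.

**Theorem 2** *Suppose that every language in linear space has circuits of size $O(2^{n^\beta})$ for every $\beta>0$. Then the bounded model problem is in $\bigcap_{\beta>0}\mathrm{DSPACE}(2^{n^\beta})$, as is every problem that reduces to it in polynomial time.*

*Proof.* By the first argument above, for every $\beta>0$ each valid $F$ has a model of size $O(2^{|F|^\beta})$. Replace $k$ by the minimum of $k$ and this bound, and try all models up to that size. This takes space polynomial in the bound. The intersection over all $\beta$ is closed under polynomial-time Turing reductions. □

We use the hypothesis in a form suggested by the comparison of representations in [Lib05]: a sequence may have an easy next-state function while its distant states are hard to compute. We write $g^t$ for the $t$-th iterate of $g$.

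**Lemma 2** *If linear space is $\beta$-hard and $0<\beta'<\beta$, there is a length-preserving polynomial-time function $g$ such that $g^{2^n}$ on $\{0,1\}^n$ requires circuits of size at least $2^{n^{\beta'}}$ for all large $n$.*

*Proof.* Take a linear-space machine that decides the hard language. For some constant $c$, its configurations on inputs of length $\lfloor n/c\rfloor$ fit in $n$ bits. Let $g$ perform one step, and let it fix every string on which no step is defined. The machine halts within $2^n$ steps. Hence a circuit for $g^{2^n}$, with polynomially many extra gates, decides the language at length $\lfloor n/c\rfloor$. □

# 4 Selection Games

This section uses no hardness hypothesis. Fix a positive integer $c$, and let $\kappa\le b\le\kappa^c$. Hidden constants may depend on $c$. We view assignments as vectors in $\mathrm{GF}(2)^K$, with unit vectors $e_0,\ldots,e_{K-1}$.

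## 4.1 Digests of an Assignment

We associate with each assignment a collection of $b$-bit strings, called its *digests*. The property we need is that a set which misses a noticeable fraction of all strings contains all the digests of only a few assignments. The construction and its analysis are those of Trevisan's extractor [Tre01, NW94]. We include the proof to fix the parameters.

**Lemma 3** *There are linear maps $\Gamma_\sigma:\mathrm{GF}(2)^K\to\mathrm{GF}(2)^b$, indexed by seeds $\sigma\in\{0,1\}^d$ with $d=O(\kappa^2)$, such that:*

1. *$\Gamma_\sigma(e_j)$ is computable from $\sigma$ and $j$ in time polynomial in $\kappa$;*
2. *if $V\subseteq\{0,1\}^b$ has density at most $1-1/(2b)$, then the set $L(V)=\{x:\Gamma_\sigma(x)\in V\text{ for all }\sigma\}$ has size $2^{O(b)}$.*

*Proof.* Encode $x$ as the following boolean function of $4\kappa$ bits, where the brackets denote the inner product modulo two:

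$$\hat x(\xi,\omega)=\Big\langle\omega,\sum_jx_j\xi^j\Big\rangle,\qquad \xi,\omega\in\mathrm{GF}(2^{2\kappa}).$$

For $x\ne x'$, the expectation of $(-1)^{\hat x+\hat x'}$ is the probability that $\xi$ is a root of a nonzero polynomial of degree less than $K$. It is therefore at most $2^{-\kappa}$.

Suppose that a boolean function agrees with each of $N$ encodings on at least a fraction $1/2+1/(2b^2)$ of the inputs. Cauchy–Schwarz, applied to the sum of the $N$ functions $(-1)^{\hat x}$, gives $N^2/b^4\le N+N^22^{-\kappa}$. Thus $N\le2b^4$.

Let $q$ be the power of two with $4\kappa\le q<8\kappa$, and fix $4\kappa$ points of $\mathrm{GF}(q)$. Let $T_1,\ldots,T_b$ be the graphs, over these points, of distinct polynomials of degree at most $c$. These sets have size $4\kappa$, lie in a universe of size $d=4\kappa q$, and pairwise share at most $c$ elements. Define the $i$-th bit of $\Gamma_\sigma(x)$ to be $\hat x(\sigma|_{T_i})$. The first property follows by repeated squaring.

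Now let $x\in L(V)$. For random $\sigma$, membership in $V$ distinguishes $\Gamma_\sigma(x)$ from a uniform string $u$ with advantage at least $1/(2b)$. By the hybrid argument, for some $i$ the following rule predicts the $i$-th bit of $\Gamma_\sigma(x)$ with probability at least $1/2+1/(2b^2)$:

> Answer $u_i$ if the first $i-1$ bits of $\Gamma_\sigma(x)$, followed by $u_i,\ldots,u_b$, form a string in $V$. Otherwise answer $1-u_i$.

Fix $u$ and the bits of $\sigma$ outside $T_i$ so that this probability does not decrease. Each of the first $i-1$ bits is now a function of at most $c$ known positions of $\sigma|_{T_i}$. The predictor thus belongs to a family of at most $b\,2^b\,2^{2^cb}$ functions, and this family does not depend on $x$. Each function in it accounts for at most $2b^4$ vectors $x$. □

## 4.2 Selecting a Block

For $\rho\in\mathrm{GF}(2^\ell)$, the *fingerprint* of $x$ is

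$$H_\rho(x)=\sum_jx_j\rho^j.$$

Choose $\ell=O(b)$ with $2^\ell>K(N_0+K+1)^2$, where $N_0=2^{O(b)}$ is the bound of Lemma 3. Two distinct vectors have the same fingerprint for fewer than $K$ values of $\rho$. Hence, on any set of at most $N_0+K+1$ vectors, some $H_\rho$ is injective.

For a clause $\chi$, let $P_\chi$ be the projection of an assignment onto the three variables of $\chi$. A *claim* is a tuple $(I,\alpha,A,v)$, where $I$ is a dyadic subinterval of $\{0,\ldots,K-1\}$ and $A$ names one of the maps $P_\chi$ or $\Gamma_\sigma$. A vector $x$ *fulfils* the claim if it vanishes outside $I$, $H_\rho(x)=\alpha$, and $A(x)=v$.

The game $\mathrm{Block}(D,b)$ ends with a win, a loss, or an output in $\{0,1\}^b$. It proceeds as follows.

1. $\forall$ chooses $\rho$. Then $\exists$ chooses $\alpha$.
2. $\forall$ chooses a clause $\chi$ of $D$. Then $\exists$ chooses values $v$ for its variables, and loses if they do not satisfy $\chi$. The current claim is $(\{0,\ldots,K-1\},\alpha,P_\chi,v)$.
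3. While the current claim $(I,\alpha,A,v)$ has $|I|>1$, let $I_0,I_1$ be the halves of $I$ and do the following.
   - (a) $\exists$ chooses $\alpha_0$. Set $\alpha_1=\alpha+\alpha_0$.
   - (b) $\forall$ either passes or names a seed $\sigma$. If it names a seed, $\exists$ answers with some $y\in\{0,1\}^b$ and $(A,v)$ is replaced by $(\Gamma_\sigma,y)$. In that case $\forall$ may also stop the game with output $y$.
   - (c) $\exists$ chooses $v_0$. Set $v_1=v+v_0$.
   - (d) $\forall$ chooses $i\in\{0,1\}$. The current claim becomes $(I_i,\alpha_i,A,v_i)$.
4. When $I=\{j\}$, $\exists$ wins if $0$ or $e_j$ fulfils the claim, and loses otherwise.

The game can be built in time polynomial in $\kappa$. The moves of $\forall$ take $O(\ell+\kappa d)=O(b+\kappa^3)$ bits in total.

A strategy is *safe* if it never loses. Its *outputs* are those of all plays consistent with it.

**Lemma 4**

1. *If $D$ is satisfiable, $\mathrm{Block}(D,b)$ has a safe strategy of size $\lesssim K$ with at most $K2^d$ outputs.*
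2. *If $D$ is unsatisfiable, the outputs of every safe strategy have density greater than $1-1/(2b)$.*

*Proof.* Let $w$ satisfy $D$, and let $w_I$ be $w$ with all coordinates outside $I$ set to zero. The player $\exists$ stores $w$ and answers every question about $I$ according to $w_I$. By linearity, $w_I$ always fulfils the current claim. Each answer is a sum of at most $K$ easily computed terms. Every output has the form $\Gamma_\sigma(w_I)$ for one of the $K-1$ dyadic intervals with $|I|>1$, whatever the value of $\rho$. This proves the first statement.

For the second, take a safe strategy whose set $V$ of outputs has density at most $1-1/(2b)$. We show that $D$ is satisfiable. Let

$$L=L(V)\cup\{0,e_0,\ldots,e_{K-1}\}.$$

Since $V$ collects the outputs of all plays, $L$ does not depend on any move of $\forall$. Fix $\rho$ such that $H_\rho$ is injective on $L$, and consider the plays that begin with $\rho$ and follow the strategy.

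We prove by induction on $|I|$ that every claim $(I,\alpha,A,v)$ reached after step 2 or step 3(d) is fulfilled by a member of $L$. For $|I|=1$ this holds because the strategy is safe.

Let $|I|>1$, and let $\alpha_0,\alpha_1$ be the values from step (a). Suppose first that $\forall$ passes. It can continue into either half, so induction gives $x_0,x_1\in L$ fulfilling the claims $(I_i,\alpha_i,A,v_i)$. Their sum $x=x_0+x_1$ fulfils $(I,\alpha,A,v)$. It remains to show that $x\in L$.

Suppose instead that, at the same position, $\forall$ names an arbitrary seed $\sigma$ and receives $y$. Then $y\in V$, because $\forall$ could stop. If it continues, $\exists$ splits $y$ as $y_0+y_1$. Induction gives $x'_0,x'_1\in L$ fulfilling the claims $(I_i,\alpha_i,\Gamma_\sigma,y_i)$. The values $\alpha_i$ were fixed before step (b), so $H_\rho(x'_i)=H_\rho(x_i)$. Injectivity gives $x'_i=x_i$, and therefore

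$$\Gamma_\sigma(x)=y_0+y_1=y\in V.$$

This holds for every $\sigma$, so $x\in L(V)$. The induction is complete.

Apply the result to the claims of step 2. Each clause is satisfied by a member of $L$ with fingerprint $\alpha$. The value $\alpha$ was chosen before the clause, and only one member of $L$ has that fingerprint. This member satisfies all clauses. □

## 4.3 Selecting a String

To exploit a strategy with many outputs, a circuit has to find a play that produces a prescribed output. Exhaustive search is too expensive for long strings. We therefore select a string in blocks and search for one block at a time.

Let $\kappa^2\le m\le\kappa^c$ and $b=\lceil\sqrt m\,\rceil$. In the game $\mathrm{Select}(D,m)$, the player $\exists$ may first *waive*, in which case $\forall$ chooses any output in $\{0,1\}^m$. Otherwise $\mathrm{Block}(D,b)$ is played $b$ times in succession. A win or a loss in any block ends the whole game with that result. If all blocks produce outputs, the output of the game is the first $m$ bits of their concatenation. The waiver serves only to make our final formulae valid.

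**Theorem 3** *There is a power of two $\Lambda=2^{\Theta(\kappa^2\sqrt m)}$, computable from $\kappa$ and $m$ in time polynomial in $\kappa$, with the following properties.*

1. *If $D$ is satisfiable, $\mathrm{Select}(D,m)$ has a safe strategy of size at most $\Lambda$ with at most $\Lambda$ outputs.*
2. *If $D$ is unsatisfiable, every safe strategy of size $S$ has a steering circuit of size at most $\Lambda S$. On input $z\in\{0,1\}^m$, this circuit either reports failure or returns a play that follows the strategy and has output $z$. It succeeds on at least half of all $z$.*

*Proof.* For the first statement, use the strategy of Lemma 4 in every block. The number of outputs is at most $(K2^d)^b=2^{O(\kappa^2b)}$.

The second statement is immediate if the strategy waives. Otherwise, consider a target $y_1\cdots y_b$ of $b^2$ bits. Suppose that a play producing $y_1,\ldots,y_{i-1}$ has been found. Try all $2^{O(b+\kappa^3)}$ sequences of universal moves in block $i$, and keep the first that produces $y_i$. Report failure if there is none.

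The play found before block $i$ depends only on $y_1,\ldots,y_{i-1}$, and the continuation of the strategy from it is safe in block $i$. By Lemma 4, the search succeeds for more than a fraction $1-1/(2b)$ of the values of $y_i$. It thus succeeds on at least a fraction $(1-1/(2b))^b\ge1/2$ of the targets. By averaging, we can fix the last $b^2-m$ bits and keep this fraction.

The costs of the $b$ searches add up to $2^{O(b+\kappa^3)}S$. Since $\kappa\le b$, this is $2^{O(\kappa^2b)}S$. □

When $\mathrm{Select}$ is part of a larger game, a win or a loss in it ends the larger game, and an output lets the play continue. A winning strategy for the larger game is then safe in $\mathrm{Select}$.

# 5 Complexity: Binary Notation

Assume that linear space is $\beta$-hard for some $\beta>5/6$. Fix $\beta'$ with $5/6<\beta'<\beta$, and take $g$ from Lemma 2. Choose an integer $c_0$ with $c_0(6\beta'-5)\ge3$, and set

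$$\nu=\kappa^{c_0},\qquad n=\nu^6,\qquad\Delta=\nu^5,\qquad h=2n+1.$$

Let $\mathbb F=\mathrm{GF}(2^n)$, whose elements we also regard as the states on which $g$ acts. We apply Theorem 3 with $m=2n$. Outputs are then elements of $\mathbb F^2$, and $\Lambda=2^{\Theta(\kappa^2\nu^3)}$.

## 5.1 The Games

The basic task is to defend the outcome of a computation by bisection, as in Savitch's theorem [Sav70].

**$\mathrm{Walk}(J,s)$:** $\forall$ chooses $j\in\{0,\ldots,J\}$, and $\exists$ answers with a state $t$. The position is $(j,s,t)$. At a position $(j,s',t')$ with $j>0$, $\exists$ names a midpoint $r$, and $\forall$ moves to $(j-1,s',r)$ or to $(j-1,r,t')$. At $(0,s',t')$, $\exists$ wins if and only if $g(s')=t'$.

A position $(j,s',t')$ asserts that $g^{2^j}(s')=t'$. Truthful play wins. A false assertion always has a false half, so the first answer of every winning strategy is $g^{2^j}(s)$.

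We say that a circuit *wins level $J$ on* a set $Y\subseteq\mathbb F$ if, given any $s\in Y$ as an extra input, it is a winning strategy for $\mathrm{Walk}(J,s)$.

Hard states may be very rare, so a task has to cover many states. For $a\le n$, let $U_a$ consist of the first $2^a$ elements of $\mathbb F$.

**$\mathrm{Task}(J,a,z)$, for $z=(z_1,z_2)\in\mathbb F^2$:** $\forall$ chooses $u\in U_a$, and $\mathrm{Walk}(J,z_1+z_2u)$ is played.

The reduction asks about two kinds of games, which differ in how the task is chosen.

**$\mathrm{Test}(J,a)$:** $\exists$ chooses $\tau\in\mathbb F^2$, and $\mathrm{Select}(D,2n)$ is played. If it has output $z$, the play continues with $\mathrm{Task}(J,a,z+\tau)$.

**$\mathrm{Gauge}(J,a)$:** $\exists$ chooses $\tau_1,\ldots,\tau_h\in\mathbb F^2$. Then $\forall$ chooses $z\in\mathbb F^2$, and $\exists$ chooses an index $i$. The play continues with $\mathrm{Task}(J,a,z+\tau_i)$.

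For $J,a\le n$, both games can be built in polynomial time. Both give valid QBFs, since $\exists$ can waive the selection and play truthfully. The gauge depends on $\kappa$ but not on $D$.

## 5.2 The Sizes of Their Models

In the unsatisfiable case, a test is almost as expensive as the corresponding gauge. The proof uses Lautemann's covering by shifts [Lau83].

**Lemma 5** *If $D$ is unsatisfiable, then $\mu(\mathrm{Gauge}(J,a))\lesssim\Lambda\,\mu(\mathrm{Test}(J,a))$.*

*Proof.* Take a winning strategy for the test, with first move $\tau$. Let $Z$ be the set of those $z'$ for which its steering circuit succeeds on $z'+\tau$. By Theorem 3, $Z$ has density at least $1/2$. For $z'\in Z$, steering gives a position from which the strategy wins $\mathrm{Task}(J,a,z')$.

For random $\tau_1,\ldots,\tau_h$, the probability that some $z$ has $z+\tau_i\notin Z$ for all $i$ is at most $2^{2n-h}<1$. Fix shifts for which this does not happen. In the gauge, $\exists$ announces these shifts. Given $z$, it runs the steering circuit $h$ times and chooses the first $i$ with $z+\tau_i\in Z$. It then follows the test strategy from the position found. □

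A strategy for a gauge may handle only a fraction $1/h$ of the tasks. Because the states of a random task are pairwise independent, this is enough to handle almost all states. The argument is in the style of the derandomized direct product of [Imp95].

**Lemma 6** *Some circuit of size $\lesssim\mu(\mathrm{Gauge}(J,a))$ wins level $J$ outside a set of density at most $4h2^{-a}$. If $a=n$, some circuit of this size wins level $J$ on all of $\mathbb F$.*

*Proof.* Take a smallest winning strategy for the gauge. Let $Z$ be the set of pairs $z+\tau_{i(z)}$, where $i(z)$ is its answer to $z$. The density $\zeta$ of $Z$ is at least $1/h$. By evaluating the strategy on $z'+\tau_1,\ldots,z'+\tau_h$, we can decide whether $z'\in Z$. If so, we also obtain a position from which it wins $\mathrm{Task}(J,a,z')$.

Since $\zeta>2^{-n}$, some pair $(z_1,z_2)\in Z$ has $z_2\ne0$. If $a=n$, the task of this pair covers every state $s$, by taking $u=(s+z_1)/z_2$. This proves the second statement.

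For the first, define

$$\pi(s)=\Pr_{u\in U_a,\ z_2\in\mathbb F}\big[(s+z_2u,\,z_2)\in Z\big],\qquad W=\{s:\pi(s)<1/(2h)\}.$$

Let $\delta$ be the density of $W$, and let $\lambda=\delta2^a$. For uniform $z\in\mathbb F^2$, let $X$ count the $u\in U_a$ with $z_1+z_2u\in W$. These states are uniform and pairwise independent, so $X$ has mean $\lambda$ and variance at most $\lambda$. For each $u$, the map $z\mapsto(z_1+z_2u,z_2)$ is a bijection. Hence

$$\mathbf E[X\,1_Z]=2^a\,\mathbf E_s[1_W(s)\pi(s)]\le\frac{\lambda}{2h}\le\frac{\lambda\zeta}2.$$

By Cauchy–Schwarz,

$$\frac{\lambda\zeta}2\le\mathbf E[(\lambda-X)1_Z]\le\sqrt{\lambda\zeta}.$$

Thus $\lambda\le4/\zeta\le4h$, that is, $\delta\le4h2^{-a}$.

Now draw $2h(n+1)$ independent pairs $(u,z_2)$. For a fixed $s\notin W$, the probability that none has $(s+z_2u,z_2)\in Z$ is at most $e^{-(n+1)}$. Some fixed list of pairs therefore works for all $s\notin W$. On input $s$, the circuit finds the first pair that works. It then follows the gauge strategy in the task $(s+z_2u,z_2)$ after the universal move $u$. What remains of that task is $\mathrm{Walk}(J,s)$. □

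In the satisfiable case few tasks arise, so $\exists$ can store tables for the states in them that it does not yet handle. A table records evenly spaced states of the computation, as in Nepomnjaščiĭ's theorem [Nep70].

**Lemma 7** *Let $D$ be satisfiable and $J\ge\Delta$. Suppose that one circuit of size at most $S$ wins level $J-\Delta$ on $\mathbb F$, and that another of size at most $S$ wins level $J$ outside a set $W$ of density $\delta$. Then*

$$\mu(\mathrm{Test}(J,a))\lesssim\Lambda+S+\Lambda\,\delta\,2^{a+\Delta}.$$

*Proof.* Use the selection strategy of Theorem 3(1), whose set of outputs has size at most $\Lambda$ and does not depend on $\tau$. For each output $z$ and each $u\in U_a$, the state reached in $\mathrm{Task}(J,a,z+\tau)$ is uniform when $\tau$ is uniform. We can therefore fix $\tau$ so that the set $Y$ of reachable states in $W$ has size at most $\Lambda\delta2^a$.

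The strategy stores $Y$. On reachable states outside $Y$ it uses the second circuit. For each $s\in Y$ it stores the table

$$g^{\,p\,2^{J-\Delta}}(s),\qquad p=0,\ldots,2^\Delta,$$

and plays truthfully. All the tables together take size $\lesssim|Y|2^\Delta$.

To see that truthful play is possible, note that each truthful move has the form $g^{2^j}(s')$, where $s'$ is the current left endpoint. If $j\le J-\Delta$, this is the first answer of the first circuit in $\mathrm{Walk}(J-\Delta,s')$. If $j>J-\Delta$, the required state is $g^t(s)$, where $t\le2^J$ is a multiple of $2^j$ determined by the moves of $\forall$. It is therefore in the table. □

## 5.3 The Reduction

The last two lemmas fit together. Each gauge supplies the circuits that make the next test cheap when $D$ is satisfiable.

**Theorem 4** *Suppose that linear space is $\beta$-hard for some $\beta>5/6$. Then:*

1. *The bounded model problem is NEXP-complete under deterministic polynomial-time truth-table reductions.*
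2. *For some $\eta>0$, approximating $\mu(F)$ within a factor $2^{|F|^\eta}$ is NEXP-hard under the same reductions.*
3. *The bounded model problem is NEXP-hard under polynomial-time many-one reductions with logarithmic advice.*

*All three statements hold for valid QBFs with a 3CNF matrix.*

*Proof.* List the $\nu^2$ pairs $(J,a)\in\{\Delta,2\Delta,\ldots,n\}^2$ in lexicographic order. Write $\mathrm{Test}_q$ and $\mathrm{Gauge}_q$ for the games of the $q$-th pair, and define

$$M_0=2^{2\Delta},\qquad M_q=\max\{M_{q-1},\mu(\mathrm{Gauge}_q)\}.$$

These numbers depend only on $\kappa$. Below we absorb polynomial factors into an extra factor $\Lambda$.

*The satisfiable case.* Let $(J,a)$ be the $q$-th pair. Some circuit of size $\lesssim M_{q-1}$ wins level $J-\Delta$ everywhere. If $J=\Delta$, it only has to compute $g$. Otherwise it comes from Lemma 6 for the earlier pair $(J-\Delta,n)$.

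Also, some circuit of size $\lesssim M_{q-1}$ wins level $J$ outside a set of density $\delta\le4h2^{\Delta-a}$. If $a=\Delta$, this condition is vacuous. Otherwise the circuit comes from Lemma 6 for the earlier pair $(J,a-\Delta)$.

Since $\delta2^{a+\Delta}\le4hM_0$, Lemma 7 gives

$$\mu(\mathrm{Test}_q)\le\Lambda^2M_{q-1}\quad\text{for every }q.\tag{1}$$

*A jump among the gauges.* There is an index $q^*$, depending only on $\kappa$, such that

$$\mu(\mathrm{Gauge}_{q^*})>\Lambda^6M_{q^*-1}.\tag{2}$$

Otherwise $M_q\le\Lambda^6M_{q-1}$ for every $q$, and so

$$\mu(\mathrm{Gauge}(n,n))\le2^{2\Delta}\Lambda^{6\nu^2}=2^{O(\kappa^2\nu^5)}.$$

By Lemma 6, a circuit of size $2^{O(\kappa^2\nu^5)}$ would win level $n$ everywhere. Its first answer to $j=n$ would compute $g^{2^n}$. This contradicts Lemma 2 for large $\kappa$, because

$$n^{\beta'}=\nu^5\,\nu^{6\beta'-5}\ge\kappa^3\nu^5.$$

*The unsatisfiable case.* Lemma 5 gives $\mu(\mathrm{Gauge}_q)\le\Lambda^2\mu(\mathrm{Test}_q)$ for every $q$. Together with (2), this yields

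$$\mu(\mathrm{Test}_{q^*})>\Lambda^4M_{q^*-1}.\tag{3}$$

*The algorithm.* Obtain estimates $\tilde\mu$ with $\mu\le\tilde\mu\le\Lambda\mu$ for all $2\nu^2$ games. Define $\tilde M_q$ from the estimates as $M_q$ was defined from the true values, so that $M_q\le\tilde M_q\le\Lambda M_q$. Accept if and only if

$$\tilde\mu(\mathrm{Test}_q)\le\Lambda^3\tilde M_{q-1}\quad\text{for every }q.$$

If $D$ is satisfiable, (1) shows that the algorithm accepts. If it is not, (3) shows that the inequality fails at $q^*$.

Nonadaptive queries to the bounded model problem provide the estimates, and the problem is in NEXP. This proves the first statement. All the formulae have length $\kappa^{O(1)}$, so for small enough $\eta$ an approximation within $2^{|F|^\eta}$ also provides the estimates. This proves the second.

For the third, the advice consists of $q^*$ and $t=\lceil\log(\Lambda^2M_{q^*-1})\rceil$, which take $O(\log\kappa)$ bits. By (1) and (3), $D$ is satisfiable if and only if $\mu(\mathrm{Test}_{q^*})\le2^t$. □

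This answers the question of [Lib05] under the stated hypothesis.

**Corollary 1** *Suppose that linear space is $\beta$-hard for some $\beta>5/6$. Then the bounded model problem is in EXP if and only if EXP = NEXP, and it is in PSPACE if and only if PSPACE = NEXP.*

## 5.4 Many-One Reductions

The gauges are needed because the hypothesis does not say where the jump occurs. If we know a family of tasks in which a few are cheap and half are expensive, a single query suffices.

**Theorem 5** *The bounded model problem is NEXP-complete under deterministic polynomial-time many-one reductions if either of the following holds.*

1. *There are $\beta>1/2$ and a total search problem, with solutions of polynomial length that can be checked in polynomial time, such that for all large $m$ no circuit of size $2^{m^\beta}$ solves half of the instances of length $m$.*
2. *There are constants $\varepsilon>0$, $w$ and $r$ such that, for all large $v$, counting the satisfying assignments of $w$-CNF formulae with $v$ variables and at most $rv$ clauses requires circuits of size $2^{(1/2+\varepsilon)v}$.*

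*Proof.* In the first case, let $m=\kappa^c$ for an integer $c\ge2$ with $c(\beta-1/2)\ge3$. Play $\mathrm{Select}(D,m)$, and require $\exists$ to solve the instance that is output. Set $k=\Lambda^2$. If $D$ is satisfiable, a table of at most $\Lambda$ solutions gives a model of size at most $k$. If $D$ is unsatisfiable, steering turns a model of size at most $k$ into a circuit of size at most $\Lambda^4<2^{m^\beta}$ that solves half of the instances. Hence no such model exists.

In the second case we use random self-reduction of polynomials [BF90], together with a square-root saving like the one in [Wil16]. Let $v=2\kappa^5$, and encode a formula by a string $f$ of $e=O(v\log v)$ bits. A boolean formula of polynomial size evaluates $f$ on an assignment $x$. Replace its conjunctions by products and its negations by subtraction from one, after eliminating disjunctions. This gives a polynomial $P(f,x)$ of degree at most some $\gamma=v^{O(1)}$. On boolean $f$, the required count is

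$$Q(f)=\sum_{x\in\{0,1\}^v}P(f,x).$$

In the game, $\forall$ chooses one of the first $v+1$ primes $p>7\gamma$. Then $\mathrm{Select}(D,et)$ is played, where $t=O(\log v)$ satisfies $2^t\ge10ep$ for all these primes. Its output is read as $f\in\mathrm{GF}(p)^e$ by reducing blocks of $t$ bits modulo $p$. Next, $\exists$ states $Q(f)$ modulo $p$. For each variable in turn, $\exists$ splits the current sum into two parts and $\forall$ chooses one. The last value is checked by evaluating $P$. A winning strategy must state the true sum.

Here $\Lambda=2^{o(v)}$. Set $k=\Lambda^22^{v/2}$. If $D$ is satisfiable, $\exists$ stores, for each prime and each of its outputs, the partial sums in which at most $v/2$ variables are fixed. It computes the other partial sums directly. This gives a model of size $\lesssim\Lambda2^{v/2}$, hence at most $k$.

Suppose that $D$ is unsatisfiable and that there is a model of size at most $k$. For each $p$, steering gives a circuit of size $\lesssim\Lambda k$ that returns $Q(f)$ or reports failure, and that succeeds on half of the strings of length $et$. Reducing a uniform string modulo $p$ gives a distribution within distance $1/10$ of uniform. By averaging, we can thus fix a representative of each residue in each coordinate so that the circuit succeeds on a third of $\mathrm{GF}(p)^e$.

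Given a boolean $f$, choose a random direction $f'$ and evaluate the circuit at $f+if'$ for $i=1,\ldots,p-1$. Each of these points is uniform. With probability at least $1/5$, at least $(p-1)/6>\gamma$ evaluations succeed, and interpolation gives $Q(f)$ modulo $p$. A fixed list of $O(e)$ directions therefore works for all boolean $f$. The Chinese remainder theorem now gives a counting circuit of size $2^{v/2+o(v)}$, contrary to the hypothesis. □

By the sparsification lemma [IPZ01], the second hypothesis follows from the nonuniform Strong Exponential Time Hypothesis, taken at all large lengths.

Three questions remain open. The first is whether Theorem 4 holds for every $\beta>0$, which would nearly match Theorem 2. The second is whether its hypothesis gives many-one completeness without advice. The third is the complexity of the problem for a fixed number of quantifier alternations, since our formulae use polynomially many.
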